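\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\vskip\belowdisplayskip}
\newcommand{\qed}{$\blacksquare$\vskip\belowdisplayskip}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\hat d}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\Mmax}{M_{\max}}

\begin{document}

\title{One Tree for Every Depth:\\ Fitting Phylogenies to Distorted Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(\tau,M)$-distorted metric gives the distances of a phylogeny to within $\tau$, but only up to length $M$. We show that such data can be turned, in $O(n^4)$ operations for $n$ leaves, into a weighted tree whose distances, truncated at $M$, are within $11\tau$ of the truncated true ones. Nothing is assumed about branch lengths or depth. More generally, given any finite list of pairs $(\tau,M)$ valid for the same matrix, we compute one tree that meets this guarantee for all of them. The running time is then polynomial in the input size and in the ratio of the largest $\tau$ to the smallest. For sequences from the two-state symmetric model, this yields in polynomial time a tree that is accurate at all depths simultaneously.
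\end{abstract}

\section{Introduction}

Evolutionary distances estimated from molecular sequences are precise for close relatives, rough for more distant ones, and eventually useless. Fast-converging reconstruction methods, beginning with~\cite{ESSW}, therefore trust only the short distances. Daskalakis, Mossel and Roch~\cite{DMR} showed how to do this on an arbitrary phylogeny. From distances that are accurate to within $\tau$ up to length $M$, they recover a forest of depth about $M/2$ in which edges of length $O(\tau)$ may be contracted. This forest leaves out two kinds of information.
\begin{itemize}
\item[a)] \emph{[Distances]} A long path made of short edges is contracted to a point. As a result, there may be no way to put lengths on the forest so that it even roughly reproduces the data (Section~\ref{sec:tight}).
\item[b)] \emph{[Other Scales]} One matrix is typically accurate for many pairs $(\tau,M)$, with $\tau$ growing with $M$. The user has to pick one, and gets either a fine shallow forest or a coarse deep one.
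\end{itemize}
We ask: \emph{can one efficiently find a single weighted tree that is as accurate as the data, at every depth at once?} Such a tree exists, namely the true one. The difficulty is that the data need not determine it, and that gluing local estimates together lets errors add up along paths.

We show that the answer is yes, up to an absolute constant factor, provided the ratio between the accuracies involved is polynomially bounded. This proviso is vacuous for one scale, and it holds in our application to sequences.

\subsection{What can we hope to fit?}

\paragraph{The input.} A \emph{phylogeny} $T$ is a tree with positive edge lengths, leaf set $L=[n]$, and no vertex of degree two. We write $d$ for its path metric. A function on $L\times L$ is \emph{additive} if it is the path metric of a tree in which edges of length zero are also allowed. The input is a symmetric matrix $\dd:L\times L\to[0,+\infty]$ with zero diagonal. We write $\wedge$ and $\vee$ for minimum and maximum.

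\begin{definition}[Error at Depth $M$]
For two matrices $f,g$ and $0<M<\infty$, let
\[
\err_M(f,g)=\max_{a,b\in L}\,\bigl|f(a,b)\wedge M-g(a,b)\wedge M\bigr|.
\]
A \emph{scale} is a pair $(\tau,M)$ of positive reals. An additive $d$ is \emph{consistent} with $\dd$ at scales $(\tau_i,M_i)_{i=1}^s$ if $\err_{M_i}(\dd,d)\le\tau_i$ for all $i$.
\end{definition}

The quantity $\err_M$ satisfies the triangle inequality and is nondecreasing in $M$. It restates the usual notion of a $(\tau,M)$-\emph{distortion}~\cite{KZZ,Mossel,DMR}, which requires $|\dd-d|<\tau$ on every pair with $\dd\wedge d<M+\tau$. Indeed, a $(\tau,M)$-distortion has $\err_M(\dd,d)\le\tau$. Conversely, this inequality makes $\dd$ a $(\tau',M-2\tau')$-distortion whenever $\tau<\tau'<M/2$.

\paragraph{The output.} We seek a phylogeny $T'$ whose metric $d'$ satisfies $\err_{M_i}(d',d)=O(\tau_i)$ for every $i$. We do not require each edge of $T'$ to be an edge of $T$. The two demands are in general incompatible (Proposition~\ref{prop:star}).

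\subsection{Main result and corollaries}

\paragraph{Main result.} Let $\tmin$, $\tmax$ and $\Mmax$ denote the extreme values in the list of scales.

\begin{theorem}[Main Result]\label{thm:main}
There is a deterministic algorithm which, given any $\dd$ and any scales $(\tau_i,M_i)_{i=1}^s$, uses $O(sn^2+n^4\tmax/\tmin)$ arithmetic operations and does one of the following:
\begin{enumerate}
\item $\mathrm{[Rejection]}$ It correctly reports that no additive $d$ is consistent with $\dd$ at these scales;
\item $\mathrm{[Simultaneous\ Fit]}$ It returns a phylogeny $T'$ with $\err_{M_i}(d',\dd)\le10\tau_i$ for all $i$.
\end{enumerate}
In particular, if $d$ is consistent with $\dd$, then a tree is returned and
\[
\err_{M_i}(d',d)\le 11\tau_i\qquad\text{for all }i.
\]
\end{theorem}

The scales need not be related to one another, and the constants do not depend on how many there are.

\paragraph{One scale.} The case $s=1$ appears to be new already.

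\begin{corollary}[One Scale]\label{cor:one}
Given $\tau$, $M$ and a $(\tau,M)$-distortion of any phylogeny, one can compute in $O(n^4)$ operations a phylogeny with $\err_M(d',d)\le11\tau$.
\end{corollary}

It is shown in~\cite{DMR} that the depth $M/2$ of their forest is essentially best possible. For fitting distances, this factor of two is not lost.

\paragraph{All forests at once.} The forest $F_{\rho,m}(T)$ of~\cite{DMR} is defined as follows. Delete the edges of $T$ that lie on no leaf-to-leaf path shorter than $m$. This partitions $L$. Restrict $T$ to each part $S$, suppressing vertices of degree two, and contract the edges of $T|_S$ of length at most $\rho$.

\begin{corollary}[Topology]\label{cor:top}
Suppose that the metric of $T$ is consistent with $\dd$. Then, for every $i$, the output $T'$ satisfies:
\begin{enumerate}
\item $\mathrm{[Quartets]}$ Four leaves with pairwise distances below $M_i-11\tau_i$ in $T$, and with middle path longer than $22\tau_i$, have the same topology in $T'$ as in $T$;
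\item $\mathrm{[Forests]}$ If $0<m\le(M_i-33\tau_i)/2$, each tree of $F_{22\tau_i,m}(T)$ is refined by the restriction of $T'$ to its leaves.
\end{enumerate}
\end{corollary}

In Part~1, the middle path may consist of arbitrarily short edges.

\paragraph{Sequences.} In the two-state symmetric (CFN) model, sites evolve independently on $T$, and leaves $a,b$ differ at a site with probability $(1-e^{-d(a,b)})/2$. Here no scale has to be chosen.

\begin{corollary}[Sequences]\label{cor:seq}
Given $0<\delta<1$ and $k$ sites from the CFN model on any phylogeny, one can compute in time polynomial in $n$ and $k$ a phylogeny such that, with probability at least $1-\delta$,
\[
\err_M(d',d)\le 63\sqrt{\frac{e^M(e^M-1)\log(n^2/\delta)}{k}}\qquad\text{for all }M>0.
\]
\end{corollary}

For fixed $\delta<1/2$ and large $n$, this is optimal up to a constant factor at each $M$ for which the bound is at most $M\wedge1$ (Proposition~\ref{prop:fano}).

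\subsection{Related work}

Reconstruction from distorted metrics has concentrated on topology. Mossel~\cite{Mossel} builds a forest under a lower bound on the branch lengths. Gronau, Moran and Snir~\cite{GMS} contract short edges, with a guarantee that depends on the depth of the tree. Both restrictions are removed in~\cite{DMR}.

When \emph{all} distances are known to within $\tau$, Agarwala et al.~\cite{ABFPT} fit a tree to within $3\tau$ of the data. They fix the distances from a root and then apply single linkage, a construction that also underlies Gromov's tree approximation~\cite{Gromov}. A constant factor for the total error was obtained in~\cite{CDKPT}. These objectives charge for errors on long distances, which in a distorted metric are unbounded.

The closest result to ours is due to Boix-Adser\`a, Bresler and Koehler~\cite{BBK}. They fit a tree Ising model to noisy correlations, losing a constant factor, and to do so they adapt~\cite{ABFPT} to data in which long distances are unreliable. Their setting has one particular law for the growth of the error, and every vertex of the true tree is observed. For hidden internal vertices, the algorithms of~\cite{CGG,KDDC} learn two-state models in total variation without branch bounds, from a number of sites polynomial in $n$.

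\subsection{Discussion of the results}

The table compares the closest results.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
&Hidden&Unreliable&Constant-&Arbitrary list\\
&vertices&long distances&factor fit&of scales\\
\hline\hline
\cite{ABFPT}&$\checkmark$&&$\checkmark$&\\ \hline
\cite{DMR}&$\checkmark$&$\checkmark$&&\\ \hline
\cite{BBK}&&$\checkmark$&$\checkmark$&\\ \hline
Theorem~\ref{thm:main}&$\checkmark$&$\checkmark$&$\checkmark$&$\checkmark$\\ \hline
\end{tabular}
\end{center}

Like~\cite{ABFPT,BBK}, we assign a \emph{height} to each leaf and then apply single linkage. But the true heights, that is, the distances from a root, are not determined by our data. Two ideas replace them.
\begin{itemize}
\item \emph{A relaxation.} We write $n^3$ inequalities that the true heights satisfy, and prove that \emph{every} solution rounds to a tree that is good at all scales. The proof looks at each cluster from its lowest leaf. It incurs the error of one link, however long the chain that holds the cluster together.
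\item \emph{A warm start.} The inequalities are of the ``max-atom'' type, for which a standard iteration takes time proportional to the size of the numbers~\cite{BNR}. We locate a solution to within $O(n\tmax)$ in advance, by estimating heights in a \emph{largest} consistent tree. This makes the running time independent of the depths $M_i$. The estimate follows a minimum spanning tree of the leaves, a device used for latent trees in~\cite{CTAW}.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:alg} states the algorithm and Section~\ref{sec:analysis} proves its guarantees. Lower bounds appear in Section~\ref{sec:tight} and the operation count in Section~\ref{sec:impl}. Appendix~\ref{sec:cfn} derives Corollary~\ref{cor:seq}.

\section{Algorithm}\label{sec:alg}

We use two standard tools. First, for additive $d$, let
\[
(a|b)_x=\tfrac12\bigl(d(x,a)+d(x,b)-d(a,b)\bigr)
\]
be the length shared by the paths from $x$ to $a$ and from $x$ to $b$. Then
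\begin{equation}\label{eq:ultra}
(a|b)_x\ge(a|c)_x\wedge(c|b)_x .
\end{equation}
Second, the \emph{closure} of a symmetric function $\mu$ on $L\times L$ is
\[
\mu^*(a,b)=\max_{a=c_0,c_1,\dots,c_q=b}\ \min_{1\le p\le q}\mu(c_{p-1},c_p),
\]
where the maximum is over all chains with $q\ge1$.

\begin{lemma}[Single Linkage]\label{lem:link}
Let $h:L\to\mathbb R$, and let $\mu$ be real and symmetric with $\mu(a,b)\le h(a)\wedge h(b)$ and $\mu(a,a)=h(a)$. Then $h(a)+h(b)-2\mu^*(a,b)$ is additive.
\end{lemma}
\begin{proof}
For each $\theta$, the relation $\mu^*\ge\theta$ is an equivalence relation on $\{h\ge\theta\}$. Its classes merge as $\theta$ decreases, so they are the points at height $\theta$ of a rooted tree. In this tree $a$ lies at height $h(a)$, and the paths from $a$ and $b$ to the root meet at height $\mu^*(a,b)$.
\end{proof}

The algorithm has four phases. Throughout, set
\[
\xi=\tmin/4,\qquad w_i=2\tau_i+\xi,\qquad \omega=2\tmax .
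\]

\paragraph{Pre-processing: Bracketing the distances.} For each pair of distinct leaves, let
\[
\ell=0\vee\max_i\,(\dd\wedge M_i-\tau_i),\qquad
u=\min\{\dd+\tau_i\ :\ \dd+\tau_i<M_i\},
\]
where $\min\emptyset=+\infty$. On the diagonal let $\ell=u=0$. Put $v=u+\xi$.

Let $H$ be the graph of pairs with $u<\infty$. We run the remaining phases on each component of $H$ and join the resulting trees by edges of length $\Mmax$. Leaves in different components have $\dd\ge M_i-\tau_i$ for all $i$, so they are fitted to within $\tau_i$. Consistency passes to subsets of leaves, so a correct rejection of one component is a correct rejection of the input. \emph{From now on we assume that $H$ is connected.}

For each leaf $x$, compute
\[
g_x(a,b)=0\vee\tfrac12\bigl(\ell(x,a)+\ell(x,b)-u(a,b)\bigr),\qquad G_x=g_x^* .
\]
The number $G_x(a,b)$ is a lower bound on $(a|b)_x$ that the data certify.

\paragraph{Finding the heights I: Warm start.} Fix a leaf $r$ and a minimum spanning tree of $H$ for the weights $u$. Let
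\[
p_{xy}=G_x(r,y)\wedge\tfrac12\ell(x,y).
\]
Define $h_0$ by $h_0(r)=0$ and $h_0(y)-h_0(x)=2(p_{yx}-p_{xy})$ for each edge $(x,y)$ of the spanning tree.

\paragraph{Finding the heights II: Repair.} The \emph{height inequalities} are
\begin{equation}\label{eq:height}
h(a)\le u(x,a)+\max\bigl\{h(y)-\ell(x,y),\ h(x)-2G_x(a,y)\bigr\},\qquad x,a,y\in L.
\end{equation}
Start from $h=h_0$. While some inequality is violated by more than $\xi$, lower $h(a)$ to the current value of its right-hand side. If ever $h(a)<h_0(a)-6n\omega$, stop and reject.

\paragraph{Building the tree: Rounding.} Each pair is given a safety margin from the finest scale that reaches it. For $a\ne b$, let
\[
U(a,b)=\min\{v(a,b)+3w_j\ :\ v(a,b)+3w_j\le M_j\}.
\]
With $\theta_0=\min h-\Mmax$, define
\[
\mu(a,b)=\theta_0\vee\tfrac12\bigl(h(a)+h(b)-U(a,b)\bigr),\qquad \mu(a,a)=h(a).
\]
Build the tree of Lemma~\ref{lem:link}, with metric
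\[
d''(a,b)=h(a)+h(b)-2\mu^*(a,b).
\]
Finally, hang each label on a new pendant edge of length $\xi$, contract edges of length zero and suppress vertices of degree two. The result is $T'$, and $d'=d''+2\xi$ off the diagonal.

\section{Analysis of the Algorithm}\label{sec:analysis}

\subsection{Brackets: What the data certify}

\begin{proposition}[Brackets]\label{prop:bracket}
We have $\ell\le u$, and an additive $d$ is consistent if and only if $\ell\le d\le u$. For every pair of leaves and every $i$,
\begin{gather}
u\wedge M_i-\tau_i\ \le\ \dd\wedge M_i\ \le\ \ell\wedge M_i+\tau_i,\label{eq:w0}\\
v\wedge M_i\le\ell+w_i,\label{eq:w1}\\
\ell+w_i<M_i\ \Longrightarrow\ v\le\ell+w_i.\label{eq:w2}
\end{gather}
\end{proposition}
\begin{proof}
Clearly $\ell\le\dd\le u$. The condition $d\wedge M_i\ge\dd\wedge M_i-\tau_i$ is equivalent to $d\ge\dd\wedge M_i-\tau_i$. The condition $d\wedge M_i\le\dd\wedge M_i+\tau_i$ is vacuous if $\dd+\tau_i\ge M_i$, and otherwise it is equivalent to $d\le\dd+\tau_i$. This gives the characterization and~\eqref{eq:w0}. Then~\eqref{eq:w1} follows from~\eqref{eq:w0}, and~\eqref{eq:w2} from~\eqref{eq:w1}.
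\end{proof}

\begin{proposition}[True Heights Are Feasible]\label{prop:valid}
If $d$ is consistent, then $G_x(a,b)\le(a|b)_x$ for all $x,a,b$, and $h=d(r,\cdot)$ satisfies~\eqref{eq:height}.
\end{proposition}
\begin{proof}
We have $g_x(a,b)\le(a|b)_x$, and by~\eqref{eq:ultra} this bound passes to the closure. Next, $h(c)-d(x,c)=h(x)-2(r|c)_x$ for every leaf $c$. Hence the inequality $(r|a)_x\ge(r|y)_x\wedge(a|y)_x$ reads
\[
h(a)-d(x,a)\le\max\bigl\{h(y)-d(x,y),\ h(x)-2(a|y)_x\bigr\},
\]
which implies~\eqref{eq:height}.
\end{proof}

\subsection{Heights: Tracking a largest consistent tree}

\begin{proposition}[Warm Start]\label{prop:warm}
If some additive function is consistent, then there is a consistent $d$ with $|h_0(a)-d(r,a)|\le3n\omega$ for all $a$.
\end{proposition}
\begin{proof}
The consistent additive functions form a closed set, by the four-point condition. The set is bounded because $H$ is connected. Choose $d$ in it to maximize $\sum_{a,b}d(a,b)$. By~\eqref{eq:w0}, on every pair,
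\begin{equation}\label{eq:coarse}
\ell\ge d\wedge\Mmax-\omega,\qquad d\ge u\wedge\Mmax-\omega .
\end{equation}
Also, $u<\Mmax$ wherever $u$ is finite.

We first draw a consequence of maximality. Fix $x$ and let
\[
\nu(a,b)=0\vee\tfrac12\bigl(d(x,a)+d(x,b)-u(a,b)\bigr).
\]
By~\eqref{eq:ultra}, $\nu(a,b)\le\nu^*(a,b)\le(a|b)_x$. So $d(x,a)+d(x,b)-2\nu^*(a,b)$ lies between $d(a,b)$ and $u(a,b)$, and it is additive by Lemma~\ref{lem:link}. By maximality it equals $d(a,b)$. That is,
\begin{equation}\label{eq:max}
\nu^*(a,b)=(a|b)_x .
\end{equation}

Now let $(x,y)$ be an edge of the spanning tree, in either orientation, and put $t=t_{xy}=(r|y)_x\wedge\frac12d(x,y)$. We claim that
\begin{equation}\label{eq:claim}
G_x(r,y)\ge t-\tfrac32\omega .
\end{equation}
We may assume $t>0$. By~\eqref{eq:max}, there is a chain from $y$ to $r$ whose links $(c,c')$ all satisfy
\begin{equation}\label{eq:links}
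d(x,c)+d(x,c')-u(c,c')\ge2t .
\end{equation}
Each leaf $c$ of this chain has $(c|y)_x\ge t$. Together with $2t\le d(x,y)$, this gives
\[
d(x,c)\vee d(c,y)\le d(x,c)+d(x,y)-2t .
\]
Since the spanning tree is minimum, $u(x,c)\vee u(c,y)\ge u(x,y)$. By~\eqref{eq:coarse}, the left-hand side of the last display is therefore at least $d(x,y)-\omega$. We conclude that $d(x,c)\ge2t-\omega$. As $2t<\Mmax$, it follows that $\ell(x,c)\ge2t-2\omega$.

Consider a link $(c,c')$. If $d(x,c)$ and $d(x,c')$ are both at most $\Mmax$, then~\eqref{eq:coarse} and~\eqref{eq:links} give $2g_x(c,c')\ge2t-2\omega$. Otherwise, say $d(x,c')>\Mmax$. Then $\ell(x,c')-u(c,c')\ge-\omega$, so $2g_x(c,c')\ge2t-3\omega$. This proves~\eqref{eq:claim}.

From~\eqref{eq:claim}, \eqref{eq:coarse} and Proposition~\ref{prop:valid}, we get $t_{xy}-\frac32\omega\le p_{xy}\le t_{xy}$. Finally, $(r|y)_x+(r|x)_y=d(x,y)$, so
\[
d(r,y)-d(r,x)=(r|x)_y-(r|y)_x=2(t_{yx}-t_{xy}).
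\]
Each edge of the spanning tree thus contributes an error of at most $3\omega$.
\end{proof}

\begin{proposition}[Repair]\label{prop:repair}
The repair phase stops after $O(n^2\tmax/\tmin)$ updates. If some additive function is consistent, it does not reject.
\end{proposition}
\begin{proof}
Each update lowers a height by more than $\xi$, so there are at most $6n^2\omega/\xi+1$ updates. Take $d$ from Proposition~\ref{prop:warm} and put $h^\circ=d(r,\cdot)-3n\omega$. Then $h_0-6n\omega\le h^\circ\le h_0$. Adding a constant to all heights does not affect~\eqref{eq:height}, so $h^\circ$ is a solution. The right-hand sides of~\eqref{eq:height} are nondecreasing in $h$. Hence every update preserves $h\ge h^\circ$.
\end{proof}

\subsection{Rounding: Viewing a cluster from its lowest leaf}

Suppose that the algorithm does not reject. In this subsection we do not assume that a consistent tree exists. The only property of $h$ that we use is
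\begin{equation}\label{eq:relaxed}
h(a)\le v(x,a)+\max\bigl\{h(y)-\ell(x,y),\ h(x)-2G_x(a,y)\bigr\},\qquad x,a,y\in L.
\end{equation}
Taking $y=x$ gives $h(a)-h(x)\le v(x,a)$. Since $v\le U$ off the diagonal, we have $\mu(a,b)\le h(a)\wedge h(b)$, as Lemma~\ref{lem:link} requires.

\begin{proposition}[Distances Are Not Too Long]\label{prop:upper}
On every pair of distinct leaves and for every $i$, we have $d''\wedge M_i\le v\wedge M_i+3w_i$.
\end{proposition}
\begin{proof}
As $\mu^*\ge\mu$, we have $d''\le U$. If $v+3w_i\le M_i$, then $U\le v+3w_i$. Otherwise the right-hand side of the claim exceeds $M_i$.
\end{proof}

The danger in single linkage is that a long chain may pull two distant leaves together. For $\theta>\theta_0$, join distinct leaves $a,b$ when $\mu(a,b)\ge\theta$. A \emph{cluster at level $\theta$} is a component of this graph with at least two leaves. Subtracting a constant from $h$, $\mu$ and $\theta_0$ changes neither~\eqref{eq:relaxed} nor $d''$, so we may take $\theta=0$. Then $h\ge0$ on the cluster, and each of its edges satisfies
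\begin{equation}\label{eq:edge}
v(a,b)<U(a,b)\le h(a)+h(b).
\end{equation}

\begin{proposition}[Lowest Leaf]\label{prop:lowest}
Let $Z$ be a cluster at level $0$, and let $x$ minimize $h$ on $Z$. If $2h(x)+4w_i\le M_i$, then
\[
\ell(x,y)\le h(x)+h(y)+2w_i\qquad\text{for all }y\in Z.
\]
\end{proposition}
\begin{proof}
Let $t=h(x)+w_i>0$, and suppose that the claim fails for $y$. This means that $h(y)-\ell(x,y)<h(x)-2t$. By~\eqref{eq:relaxed}, every leaf $c$ then satisfies
\begin{equation}\label{eq:star}
v(x,c)\ge h(c)-h(x)+2\bigl(t\wedge G_x(c,y)\bigr).
\end{equation}

\emph{Choosing a link.} We have $G_x(y,y)\ge\ell(x,y)>t$. On the other hand $G_x(x,y)=0$, because $g_x(x,\cdot)=0$. A path from $y$ to $x$ in the cluster therefore has an edge $(a,b)$ with
\[
G_x(a,y)\ge t>G_x(b,y).
\]
Since $G_x(b,y)\ge g_x(a,b)\wedge G_x(a,y)$, we get $g_x(a,b)\le G_x(b,y)<t$. Using this, together with~\eqref{eq:star} for $c=a$ and $c=b$, we obtain
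\begin{align}
v(x,a)&\ge h(a)-h(x)+2t\ \ge\ 2t,\label{eq:A}\\
2t&>\ell(x,a)+\ell(x,b)-v(a,b),\label{eq:B}\\
v(x,b)&\ge h(b)-h(x)+\ell(x,a)+\ell(x,b)-v(a,b).\label{eq:C}
\end{align}

\emph{Choosing a scale.} There is an index $j$ such that
\begin{equation}\label{eq:scale}
2t\le M_j,\qquad v(a,b)+2w_j<M_j\wedge\bigl(h(a)+h(b)+2w_i\bigr).
\end{equation}
If $U(a,b)\ge2t$, take the index attaining $U(a,b)$. Then $U(a,b)=v(a,b)+3w_j\le M_j$, and~\eqref{eq:edge} gives~\eqref{eq:scale}. If $U(a,b)<2t$, take $j=i$. Then $v(a,b)<2t\le M_i-2w_i$, and again~\eqref{eq:edge} gives~\eqref{eq:scale}.

\emph{The contradiction.} By~\eqref{eq:w1}, \eqref{eq:A} and $2t\le M_j$, we have $\ell(x,a)\ge2t-w_j$. So~\eqref{eq:B} yields $\ell(x,b)<v(a,b)+w_j$. By~\eqref{eq:scale} we may apply~\eqref{eq:w2} to the pair $(x,b)$, which gives $v(x,b)\le\ell(x,b)+w_j$. Substituting in~\eqref{eq:C},
\[
\ell(x,a)\le v(a,b)+w_j+h(x)-h(b).
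\]
As $h(x)\le h(b)$, we may now apply~\eqref{eq:w2} to $(x,a)$ as well. Hence
\[
v(x,a)\le v(a,b)+2w_j+h(x)-h(b)<h(a)+h(x)+2w_i .
\]
The last expression equals $h(a)-h(x)+2t$, contradicting~\eqref{eq:A}.
\end{proof}

\begin{proposition}[Distances Are Not Too Short]\label{prop:lower}
On every pair of distinct leaves and for every $i$, we have $d''\ge\ell\wedge M_i-4w_i$.
\end{proposition}
\begin{proof}
Fix $y\ne z$ and let $D=d''(y,z)$. We may assume $D+4w_i\le M_i$. Then $\mu^*(y,z)>\theta_0$, since otherwise $D\ge2\Mmax$. Translate so that $\mu^*(y,z)=0$. Now $D=h(y)+h(z)$, and $y,z$ lie in one cluster at level $0$. Let $x$ be its lowest leaf.

Since $2h(x)\le D$, Proposition~\ref{prop:lowest} applies. For $c\in\{y,z\}$ it gives $\ell(x,c)\le h(x)+h(c)+2w_i\le D+2w_i$. So, by~\eqref{eq:w2},
\[
v(x,c)\le\ell(x,c)+w_i\le h(x)+h(c)+3w_i .
\]
Apply~\eqref{eq:relaxed} with $(y,x,z)$ in place of $(x,a,y)$:
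\[
h(x)\le v(x,y)+\max\bigl\{h(z)-\ell(y,z),\ h(y)-2G_y(x,z)\bigr\}.
\]
If the first term attains the maximum, then
\[
\ell(y,z)\le v(x,y)+h(z)-h(x)\le D+3w_i .
\]
If the second does, we use $2G_y(x,z)\ge\ell(x,y)+\ell(y,z)-v(x,z)$ to get
\[
\ell(y,z)\le\bigl(v(x,y)-\ell(x,y)\bigr)+v(x,z)+h(y)-h(x)\le D+4w_i .
\]
In both cases $D\ge\ell(y,z)-4w_i$.
\end{proof}

\subsection{Proof of Main Theorem}

\paragraph{Proof of Theorem~\ref{thm:main}:} A rejection is correct by Proposition~\ref{prop:repair}. If there is no rejection, Propositions~\ref{prop:upper} and~\ref{prop:lower}, combined with~\eqref{eq:w0}, give
\[
-9\tau_i-4\xi\ \le\ d''\wedge M_i-\dd\wedge M_i\ \le\ 7\tau_i+4\xi .
\]
Since $d'=d''+2\xi$ and $4\xi\le\tau_i$, we get $\err_{M_i}(d',\dd)\le10\tau_i$. The bound $11\tau_i$ follows by the triangle inequality. Operations are counted in Section~\ref{sec:impl}. \qed

Corollary~\ref{cor:one} is the case $s=1$.

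\paragraph{Proof of Corollary~\ref{cor:top}:} Write $\varepsilon=11\tau_i$ and $M=M_i$. On any pair with $d\wedge d'<M-\varepsilon$, we have $|d-d'|\le\varepsilon$.

For Part~1, let the topology in $T$ be $aa'|bb'$. Then $d(a,b)+d(a',b')-d(a,a')-d(b,b')>4\varepsilon$. The same expression in $d'$ is thus positive, which forces the topology $aa'|bb'$ in $T'$.

For Part~2 we adapt the argument used to extend bipartitions in~\cite{DMR}. Call a pair \emph{short} if its distance in $T$ is less than $m$. If the paths of two short pairs $(a,b)$ and $(a',b')$ meet, then $d(a,a')+d(b,b')<2m$, so $(a,a')$ or $(b,b')$ is short. Hence each part $S$ of the forest is connected by short pairs.

Let $e$ be an edge of $T|_S$ of length $\lambda>2\varepsilon$, with bipartition $A|B$. Pick a short pair $a_0\in A$, $b_0\in B$. Let $f=d(a_0,\cdot)-d(b_0,\cdot)$, and define $f'$ likewise on the points of $T'$. If $\phi$ is the value of $f$ at the midpoint of $e$, then $f\le\phi-\lambda$ on $A$ and $f\ge\phi+\lambda$ on $B$. Call a leaf \emph{near} if, in one of the two metrics, its distances to $a_0$ and $b_0$ are both below $M-\varepsilon$. Near leaves have $|f-f'|\le2\varepsilon$. So $f'<\phi$ at near leaves of $A$, and $f'>\phi$ at near leaves of $B$. In particular, some point $q$ on the path from $a_0$ to $b_0$ in $T'$ has $f'(q)=\phi$. The sets $\{f'<\phi\}$ and $\{f'>\phi\}$ are two components of $T'-q$.

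No short pair inside $A$ has $q$ on its path in $T'$. Otherwise both its leaves would be at $d'$-distance less than $2m+2\varepsilon\le M-\varepsilon$ from $a_0$ and $b_0$. They would be near, hence in the same component of $T'-q$, a contradiction. Moreover, every leaf of $A$ is joined by short pairs inside $A$ to a leaf that forms a short pair with a leaf of $B$. That leaf is at $d$-distance less than $2m$ from $a_0$ and $b_0$, so it is near. Thus $A\subseteq\{f'<\phi\}$, and symmetrically $B\subseteq\{f'>\phi\}$. Therefore $A|B$ is a bipartition of $T'|_S$. \qed

\section{Tightness of the Result}\label{sec:tight}

\paragraph{Uncertain edges are needed.} A method that outputs only guaranteed edges cannot achieve Corollary~\ref{cor:one} with any constant.

\begin{proposition}[Contraction Loses the Metric]\label{prop:star}
For $n\ge4$, $\tau>0$ and $M=n\tau$, there is a phylogeny with metric $d$ such that:
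\begin{enumerate}
\item No nontrivial bipartition is shared by all the phylogenies of which $d$ is a $(\tau,M)$-distortion;
\item Every weighted star has $\err_M(d',d)\ge(n-3)\tau/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take the caterpillar with $d(a,b)=\tau+\tau|a-b|/2$ for $a\ne b$. Its nontrivial bipartitions separate $\{1,\dots,j\}$ from the other leaves. Exchanging the labels $j$ and $j+1$ destroys this bipartition and changes no distance by more than $\tau/2$. This proves Part~1.

The expression $d(1,n-1)+d(2,n)-d(1,2)-d(n-1,n)$ equals $(n-3)\tau$, whereas it vanishes on a star. So a star misses one of these distances by at least $(n-3)\tau/4$. This remains true after truncation, because $M-\max d=(n-1)\tau/2$.
\end{proof}

\paragraph{Some loss is needed.} It is NP-hard to approximate the best $\ell_\infty$ fit by a tree within a factor less than $9/8$~\cite{ABFPT}. This is the case of one scale with very large $M$. So the constant $10$ cannot be brought below $9/8$ unless $\mathrm P=\mathrm{NP}$. It also matters that the tolerance of a pair is tied to its distance. If each pair could be given tolerance $0$ or $+\infty$ at will, any constant factor would decide whether a partial matrix has an additive completion, which is NP-complete~\cite{FKW}.

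\paragraph{The statistical rate is optimal.} The next bound holds even for estimators designed for a single depth.

\begin{proposition}[Lower Bound at Each Depth]\label{prop:fano}
Let $n$ exceed a suitable absolute constant, let $M>0$, and set
\[
\Delta=\min\left\{\frac M2,\ 1,\ \frac14\sqrt{\frac{e^M(e^M-1)\log n}{k}}\right\}.
\]
For every estimator $d'$ based on $k$ CFN sites, there is a phylogeny on which $\err_M(d',d)\ge\Delta/2$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Attach $N=\lfloor n/2\rfloor$ cherries, and the remaining leaf if $n$ is odd, to a central vertex by long edges. In $T_0$, the two leaves of each cherry are at distance $M$. In $T_j$, for $1\le j\le N$, the $j$th cherry is shortened to $M-\Delta$. An estimate with error below $\Delta/2$ identifies $j$.

When the long edges are infinite, the cherries are independent. Bounding relative entropy by the $\chi^2$ divergence at each site, the relative entropy of the data under $T_j$ with respect to $T_0$ is at most
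\[
k\,\frac{(e^\Delta-1)^2}{e^{2M}-1}\le\frac{3k\Delta^2}{e^M(e^M-1)}\le\frac3{16}\log n .
\]
By Fano's inequality, a uniformly chosen $j$ is misidentified with probability at least $1-(\frac3{16}\log n+\log2)/\log N$. This exceeds $3/4$ for large $n$. Sufficiently long finite edges change each law by less than $1/4$ in total variation.
\end{proof}

\section{Implementation}\label{sec:impl}

The matrices $\ell$, $u$ and $U$ take $O(sn^2)$ operations. A closure, together with its single-linkage tree, is obtained in $O(n^2)$ operations from a maximum spanning tree. So all the $G_x$ cost $O(n^3)$, and the warm start and the final tree cost $O(n^2)$.

For the repair phase, we scan the $n^3$ inequalities once and maintain a list of those violated by more than $\xi$. An update changes one height, and hence $O(n^2)$ inequalities. By Proposition~\ref{prop:repair}, this phase costs $O(n^4\tmax/\tmin)$. On rational input, all the numbers that occur have polynomial bit length.

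\section{Concluding remarks}

We do not know whether the factor $\tmax/\tmin$ in the running time can be replaced by a power of its logarithm. It would suffice to solve the system~\eqref{eq:height} exactly in polynomial time. General systems of this form are equivalent to mean payoff games~\cite{AGG}, but ours have additional structure. The best constant in Theorem~\ref{thm:main} also remains to be determined.

\begin{thebibliography}{99}

\bibitem{ABFPT} R.~Agarwala, V.~Bafna, M.~Farach, M.~Paterson and M.~Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). \emph{SIAM J. Comput.} 28, 1999.

\bibitem{AGG} M.~Akian, S.~Gaubert and A.~Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{Internat. J. Algebra Comput.} 22, 2012.

\bibitem{BNR} M.~Bezem, R.~Nieuwenhuis and E.~Rodr\'iguez-Carbonell. The max-atom problem and its relevance. \emph{LPAR}, 2008.

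\bibitem{BBK} E.~Boix-Adser\`a, G.~Bresler and F.~Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. \emph{FOCS}, 2021. arXiv:2106.03969.

\bibitem{CTAW} M.~J. Choi, V.~Tan, A.~Anandkumar and A.~Willsky. Learning latent tree graphical models. \emph{J. Mach. Learn. Res.} 12, 2011.

\bibitem{CDKPT} V.~Cohen-Addad, D.~Das, E.~Kipouridis, N.~Parotsidis and M.~Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. \emph{FOCS}, 2021. arXiv:2110.02807.

\bibitem{CGG} M.~Cryan, L.~A. Goldberg and P.~W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. \emph{SIAM J. Comput.} 31, 2001.

\bibitem{DMR} C.~Daskalakis, E.~Mossel and S.~Roch. Phylogenies without branch bounds: Contracting the short, pruning the deep. \emph{SIAM J. Discrete Math.} 25, 2011. arXiv:0801.4190.

\bibitem{ESSW} P.~L. Erd\H{o}s, M.~Steel, L.~Sz\'ekely and T.~Warnow. A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms} 14, 1999.

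\bibitem{FKW} M.~Farach, S.~Kannan and T.~Warnow. A robust model for finding optimal evolutionary trees. \emph{Algorithmica} 13, 1995.

\bibitem{Gromov} M.~Gromov. Hyperbolic groups. In \emph{Essays in Group Theory}, Springer, 1987.

\bibitem{GMS} I.~Gronau, S.~Moran and S.~Snir. Fast and reliable reconstruction of phylogenetic trees with very short edges. \emph{SODA}, 2008.

\bibitem{KDDC} V.~Kandiros, C.~Daskalakis, Y.~Dagan and D.~Choo. Learning and testing latent-tree Ising models efficiently. \emph{COLT}, 2023. arXiv:2211.13291.

\bibitem{KZZ} V.~King, L.~Zhang and Y.~Zhou. On the complexity of distance-based evolutionary tree reconstruction. \emph{SODA}, 2003.

\bibitem{Mossel} E.~Mossel. Distorted metrics on trees and phylogenetic forests. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 4, 2007. arXiv:math/0403508.

\end{thebibliography}

\appendix

\section{CFN Estimator}\label{sec:cfn}

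For a pair of leaves, let $\hat p$ be the fraction of sites at which they differ. Set $\dd=-\log(1-2\hat p)$ if $\hat p<1/2$, and $\dd=+\infty$ otherwise. Let
\[
\eta=\sqrt{2\log(n^2/\delta)/k},\qquad \tau(M)=2\eta\sqrt{e^M(e^M-1)} .
\]

\begin{lemma}[All Scales Hold Together]\label{lem:cfn}
With probability at least $1-\delta$, we have $\err_M(\dd,d)\le\tau(M)$ for all $M>0$.
\end{lemma}
\begin{proof}
Let $p=(1-e^{-d})/2$. By the Chernoff bound, the binary relative entropy of $\hat p$ with respect to $p$ exceeds $\eta^2/2$ with probability at most $2\delta/n^2$. This entropy is at least $(\sqrt{\hat p}-\sqrt p)^2$. Put $\psi(t)=\sqrt{1-e^{-t}}$, so that $\psi(d)=\sqrt{2p}$ and $\psi(\dd)=\sqrt{2\hat p}\wedge1$. By a union bound, with probability at least $1-\delta$ every pair satisfies $|\psi(\dd)-\psi(d)|\le\eta$.

As $\psi$ is increasing, the same inequality holds after truncating both arguments at $M$. As $\psi$ is concave, $\psi'\ge\psi'(M)=\eta/\tau(M)$ on $(0,M]$. The claim follows.
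\end{proof}

\paragraph{Proof of Corollary~\ref{cor:seq}:} We show that $\err_M(d',d)\le22\tau(M)$ for all $M$ on the event of Lemma~\ref{lem:cfn}. This suffices because $44\sqrt2<63$.

Since $\err_M\le M$ always, only depths with $\tau(M)<M$ matter. From $\tau(M)\ge2\eta\sqrt M$ and $\tau(M)\ge\eta M^2$, such depths satisfy
\[
4\eta^2<\tau(M)<M<1/\eta .
\]
Run the algorithm with $\tau_i=2^{i+1}\eta^2$, for all $i\ge1$ such that $\tau_i\le2/\eta$, and with $M_i$ defined by $\tau(M_i)=\tau_i$. If this list is empty or the algorithm rejects, output any phylogeny. We have $\tmax/\tmin\le\eta^{-3}\le k^{3/2}$, so the running time is polynomial.

On the event of Lemma~\ref{lem:cfn}, $d$ is consistent with $\dd$. For each depth $M$ that matters, there is an $i$ with $\tau(M)\le\tau_i\le2\tau(M)$. Then $M\le M_i$, and Theorem~\ref{thm:main} gives
\[
\err_M(d',d)\le\err_{M_i}(d',d)\le11\tau_i\le22\tau(M).
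\]
\qed

\end{document}
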